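Claude

*Autonomous unpublished manuscript*

*Research Article*

# Generically Exact Second-Order Conditions for Benson Proper Efficiency of Arbitrary Set-Valued Maps on $\mathbb R^n$

A second-order contingent epiderivative is introduced which tests a set-valued map on $\mathbb R^n$, $n\ge2$, only at points $x_0+tu+O(t^{1+\gamma})$. Let the ordering cone have a compact base, and let $0<\gamma<1/(3n-3)$. For almost every linear perturbation in a fixed positive direction, a sign condition on this epiderivative and a quadratic lower bound together characterize local Benson proper efficiency at all outcomes on a prescribed line with that direction. No convexity, closedness, or constraint qualification is assumed. The statement fails for $\gamma>1/(2n-2)$, and hence for the classical second-order contingent derivative. For $C^{1,\alpha}$ data with $\alpha>(3n-4)/(3n-2)$, a Kuhn-Tucker condition along straight lines, again with a quadratic lower bound, is sufficient in the same generic sense. This fails for $\alpha<(2n-3)/(2n-1)$.

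## 1. Introduction

A central aim of set-valued optimization is to find derivative conditions which are both necessary and sufficient for optimality. Aubin and Frankowska [1] defined derivatives of all orders by tangent sets to the graph, and Jahn and Rauh [2] passed from the graph to the epigraph. Jahn et al. [3] and Li et al. [4] derived second- and higher-order conditions from such tangent sets. The second-order derivatives examine a map along parabolas, and they can be empty. For this reason Wang and Li [5] replaced the epigraph by its cone hull, and Wang and Yu [6] applied the resulting epiderivative to Benson proper efficiency. The multiplier rule of [6] requires a convex cone hull, and its sufficient condition forces the solution to minimize a linear functional globally. So a gap remains for nonconvex problems.

The underlying question is how thin a family of test points can be if it is still to recognize optimality. If all points $x_0+tu+o(t)$ are admitted, as by Studniarski [7], then positivity of the second derivative restates quadratic growth. Parabolas suffice under the parabolic regularity of Rockafellar and Wets [8], which Mohammadi et al. [9] verified for many structured sets. Straight lines suffice for $C^{1,1}$ data and for some functions with calm derivatives; see Ginchev et al. [10] and Bednařík and Pastor [11]. Spingarn and Rockafellar [12] closed the second-order gap for almost all perturbations of a smooth program. Drusvyatskiy et al. [13], whose work is the closest to ours, did so with parabolic derivatives for semialgebraic problems. Generalized curvatures exist almost everywhere for convex functions by Rockafellar [14] and for closed sets by Hug et al. [15], and Menne and Santilli [16] proved second-order rectifiability of the strata of a closed set.

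We know of no result which controls the test points, for almost every perturbation, when the data have no structure at all. We prove that, for every extended-real function on $\mathbb R^n$ and at $\mathcal H^n$-almost every point of its proximal subgradient graph, the second subderivative can be computed from the points $x_0+tu+O(t^{1+\gamma})$. This holds in all directions $u$ simultaneously if $\gamma<1/(3n-3)$, and in each fixed direction if $\gamma<1/(2n-2)$. The second bound cannot be increased. The critical exponent for all directions therefore has order $1/n$; we do not determine its exact value between these two bounds. The proof combines the cap covering idea of Ewald et al. [17] and Bárány and Larman [18] with the Calderón-Zygmund inequality and a recurrence argument.

Section 2 fixes the notation and the problems. Section 3 proves the theorem just described and gives the counterexample. Section 4 derives generic necessary and sufficient conditions for Benson proper efficiency, and Section 5 gives Kuhn-Tucker type conditions for $C^{1,\alpha}$ data.

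## 2. Preliminaries

Let $X=\mathbb R^n$ with $n\ge2$, and let $Y,Z$ be real normed spaces. Let $C\subset Y$ be a nontrivial closed convex cone with a compact base $B$, and let $D\subset Z$ be a closed convex cone with dual cone $D^+$. The set of continuous functionals which are positive on $C\setminus\{0\}$ is denoted by $C^{+i}$. We fix $c_0\in C\setminus\{0\}$.

We write $\operatorname{vol}$ for Lebesgue outer measure, $\mathcal H^n$ for Hausdorff measure, and $\lesssim$, $\asymp$ for inequalities up to constant factors. Rademacher's theorem and the area formula for Lipschitz maps are used freely (see [19]).

*Definition 2.1* (see [20]). A point $y_0\in M\subset Y$ is Benson proper efficient, written $y_0\in P\min[M,C]$, if $\operatorname{cl\,cone}(M+C-y_0)\cap(-C)=\{0\}$.

Let $U$ be the closed unit ball of $Y$. For integers $j>1/\operatorname{dist}(0,B)$, consider the dilating cones of [21] and the functionals of [22]:
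$$C_j=\operatorname{cl\,cone}(B+j^{-1}U),\qquad \xi_j(y)=\min\{s\in\mathbb R: sc_0\in y+C_j\}.\tag{2.1}$$
The cone $C_j$ is convex and pointed, and $C\setminus\{0\}\subset\operatorname{int}C_j$. The functional $\xi_j$ is continuous, sublinear, and $C_j$-monotone. Moreover, $\xi_j(y+sc_0)=\xi_j(y)+s$, and $\xi_j(y)<0$ exactly when $y\in-\operatorname{int}C_j$. The following lemma is well known.

**Lemma 2.2.** *Let $y_0\in M$. Then $y_0\in P\min[M,C]$ if and only if $\xi_j\ge0$ on $M-y_0$ for some $j$.*

*Proof.* If $y_0\in P\min[M,C]$, the compact set $-B$ has positive distance from $\operatorname{cl\,cone}(M+C-y_0)$. This cone therefore misses $-\operatorname{int}C_j$ for large $j$. Conversely, the inequality $\xi_j\ge0$ extends from $M-y_0$ to this cone, whereas $\xi_j<0$ on $-C\setminus\{0\}$. $\square$

Let $E\subset X$, $F:E\to2^Y$, and $G:E\to2^Z$ be arbitrary. For $a\in X$ put $F_a(x)=F(x)-\langle a,x\rangle c_0$, and consider
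$$\min F_a(x)\quad\text{s.t. }x\in E,\tag{OP}$$
$$\min F_a(x)\quad\text{s.t. }x\in K:=\{x\in E:G(x)\cap(-D)\ne\emptyset\}.\tag{SOP}$$
A pair $(x_0,y_0)\in\operatorname{gph}F_a$ is a *local Benson proper efficient element* of (OP) if $y_0\in P\min[F_a(E\cap V),C]$ for some neighborhood $V$ of $x_0$. For (SOP), replace $E$ by $K$.

## 3. Properties of Second-Order Contingent Epiderivatives of Exponent $\gamma$

In this section, we define the epiderivative and study its scalar counterpart.

*Definition 3.1.* Let $\gamma>0$ and $(x_0,y_0)\in\operatorname{gph}F$. The set $D^{(2)}_\gamma(F+C_j)(x_0,y_0)(u)$ consists of all $y\in Y$ for which there are $t_k\downarrow0$, $x_k\in E$, and $y_k\to y$ with
$$x_k=x_0+t_ku+O(t_k^{1+\gamma}),\qquad y_0+t_k^2y_k\in F(x_k)+C_j.\tag{3.1}$$

*Definition 3.2.* Let $f:X\to[-\infty,+\infty]$ be finite at $x$, let $a\in X$, and put $\Delta(x')=f(x')-f(x)-\langle a,x'-x\rangle$. We call $(x,a)$ a *proximal pair* of $f$ if $\Delta(x')\ge-r|x'-x|^2$ for some $r$ and all $x'$ near $x$. Define
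$$d^2_\gamma f(x,a)(u)=\inf\Big\{\liminf_k t_k^{-2}\Delta(x_k):\ t_k\downarrow0,\ x_k=x+t_ku+O(t_k^{1+\gamma})\Big\}.\tag{3.2}$$
Define $d_0^2f$ in the same way with $x_k=x+t_ku+o(t_k)$, and $d^2_\infty f$ with $x_k=x+t_ku$.

*Remark 3.3.* For $\gamma=1$, Definition 3.1 gives the range of the classical second-order contingent derivative [1] of $F+C_j$ in the direction $(u,0)$. The quantity (3.2) is nondecreasing in $\gamma$ and positively homogeneous of degree two in $u$. The function $2d_0^2f$ is the second subderivative of [8]. By compactness of the sphere,
$$\liminf_{x'\to x,\ x'\neq x}\frac{\Delta(x')}{|x'-x|^2}=\min_{|u|=1}d_0^2f(x,a)(u).\tag{3.3}$$

We begin with four results on convex functions. By John's theorem, the largest ellipsoid $o+\mathcal E$ in a convex body $T$, where $\mathcal E=-\mathcal E$, satisfies $T\subset o+n\mathcal E$. Put $T[\kappa]=o+(1-\kappa)(T-o)$ for $0<\kappa<1$. For a differentiable convex function $\Phi$, put
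$$\Phi_q(\eta)=\Phi(q+\eta)-\Phi(q)-\langle\nabla\Phi(q),\eta\rangle,\qquad S(q,h)=\{q+\eta:\Phi_q(\eta)\le h\}.$$
The first lemma is a version for functions of the cap covering theorem [17, 18].

**Lemma 3.4.** *Let $\Phi$ be differentiable and strongly convex, $A\subset X$, and $h>0$. There are countably many $q_i\in A$ such that the sets $T_i=S(q_i,12nh)$ have the following properties:*

(i) *each $S(q,h)$ with $q\in A$ lies in some $T_i$;*

(ii) *$\sum_i\operatorname{vol}T_i\le(24n)^n\operatorname{vol}\bigcup_iT_i$;*

(iii) *no point lies in more than $(144n^2/\kappa)^n$ of the sets $T_i[\kappa]$.*

*Proof.* We first show, for every height $h$, that
$$S(q,h)[\kappa]\cap S(q',h)\ne\emptyset\ \Longrightarrow\ S(q,h)\subset S(q',6nh/\kappa).\tag{3.4}$$
Take a common point $p$, any $x\in S(q,h)$, and $\tau=\kappa/(2n)$. Then $p-\tau(x-p)\in p+\kappa\mathcal E\subset S(q,h)$. The affine function $l=\Phi_q(\cdot-q)-\Phi_{q'}(\cdot-q')$ is at most $h$ on $S(q,h)$, and $l(p)\ge-h$. Hence
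$$\tau l(x)=(1+\tau)l(p)-l(p-\tau(x-p))\ge-(2+\tau)h.$$
Thus $\Phi_{q'}(x-q')\le h-l(x)\le6nh/\kappa$, which proves (3.4). Convexity also gives $\operatorname{vol}S(q,sh)\le s^n\operatorname{vol}S(q,h)$ for $s\ge1$.

Choose a maximal family of points $q_i\in A$ whose cores $S(q_i,h)[1/2]$ are disjoint. Then (3.4) gives (i). The $i$th core has volume at least $(24n)^{-n}\operatorname{vol}T_i$, which gives (ii).

Suppose that finitely many $T_i[\kappa]$ have a common point, and let $T_k$ have the least volume among the corresponding $T_i$. By (3.4), they all lie in a set of volume at most $(6n/\kappa)^n\operatorname{vol}T_k$. Counting their disjoint cores gives (iii). $\square$

**Lemma 3.5.** *For $h,\varepsilon>0$ and $0<\kappa<1/3$, there is $\omega>0$ with the following property. Let $T$ be a convex body, let $b\in X$, and let $p$ be a convex function with Lipschitz gradient such that $0\le p\le h$ on $T$. Suppose that, for some constant $\sigma$,*
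$$\int_{T[\kappa]}|\partial_b^2p-\sigma|\le\omega\operatorname{vol}T.\tag{3.5}$$
*Put $\pi=p(\cdot+b)-p-\partial_bp$ and $W=T[3\kappa]\cap(T[3\kappa]-b)$. Then*
$$\operatorname{vol}\Big\{q\in W:\sup_{\eta\in T-T}\langle\nabla\pi(q),\eta\rangle>\varepsilon\Big\}\le\varepsilon\operatorname{vol}T.\tag{3.6}$$

*Proof.* Write $\|w\|_{1,\infty}=\sup_{s>0}s\operatorname{vol}\{|w|>s\}$. For compactly supported $w$ with Lipschitz gradient, the Calderón-Zygmund inequality states that $\|\partial_i\partial_kw\|_{1,\infty}\lesssim\|\sum_l\partial_l^2w\|_1$ [23, Chapters II and III]. Apply it to $w(sx_1,x_2,\dots,x_n)$. For $k\ge2$ this gives
$$s\|\partial_1\partial_kw\|_{1,\infty}\lesssim s^2\|\partial_1^2w\|_1+\|\nabla^2w\|_1.$$
Optimizing in $s$, and then using rotation and homogeneity in $b$, we obtain
$$\|\nabla\partial_bw\|_{1,\infty}\lesssim\|\partial_b^2w\|_1^{1/2}\|\nabla^2w\|_1^{1/2}.\tag{3.7}$$
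The component along $b$ is covered by Chebyshev's inequality.

The lemma is affinely invariant, so let the John ellipsoid of $T$ be the unit ball. We may assume that $|b|\le2n$, since otherwise $W$ is empty. All constants below depend only on $n,h,\kappa$.

On $T[\kappa]$ we have $|\nabla p|\le h/\kappa$. The Hessian of a convex function is dominated by its trace, so the divergence theorem gives $\int_{T[\kappa]}|\nabla^2p|\lesssim1$. Let $p_r$ be a mollification of $p$ at radius $r<\kappa$, and let $w=p-p_r$. On $T[2\kappa]$,
$$\|w\|_1+\|\nabla w\|_1\lesssim r,\qquad\|\nabla^2w\|_1\lesssim1,\qquad\|\partial_b^2w\|_1\lesssim\omega,\qquad\|\nabla\partial_b^2p_r\|_1\lesssim\omega/r.$$
Multiply $w$ by a smooth cutoff supported in $T[2\kappa]$ and equal to one near $T[3\kappa]$. Then (3.7) gives $\|\nabla\partial_bw\|_{1,\infty}\lesssim(\omega+r)^{1/2}$ on $T[3\kappa]$. On $W$,
$$\nabla\pi=\nabla w(\cdot+b)-\nabla w-\nabla\partial_bw+\int_0^1(1-s)\nabla\partial_b^2p_r(\cdot+sb)\,ds.$$
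Hence $\|\nabla\pi\|_{1,\infty}\lesssim r+(\omega+r)^{1/2}+\omega/r$ on $W$. Since $\operatorname{diam}T\le2n$, it suffices to take $r=\sqrt\omega$ and $\omega$ small. $\square$

In the next two propositions, $g:X\to\mathbb R$ is convex with $1$-Lipschitz gradient. The derivative $H=H(q)$ of $\nabla g$ exists almost everywhere, is symmetric, and satisfies $0\le H\le I$. The point of the following estimate is that $\eta$ may be much longer than $t$.

**Proposition 3.6.** *Let $A\subset X$ be bounded, $R\ge1$, and $0<\varepsilon\le1$. There is $\delta>0$ such that, for each $t\in(0,\delta]$ and all $q\in A$ outside a measurable set of volume at most $\varepsilon$, which depends on $t$,*
$$t\langle He,\eta\rangle-g_q(\eta)\le t^2\big(\tfrac12\langle He,e\rangle+\varepsilon\big)\qquad(|e|\le R,\ |\eta|\le\delta).\tag{3.8}$$

*Proof.* We may take $A$ to be a ball. Put $h=(2R+1)^2$. For $\lambda\ge1$ and $0<t\le\lambda^{-1/2}$, form the sets $S(q,h)$ with $\Phi=t^{-2}g+\frac\lambda2|\cdot|^2$. Fix $e$ with $|e|\le2R+1$. Since $\Phi_q(te)\le|e|^2$, we have $q+te\in S(q,h)$. Define
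$$\pi(q)=t^{-2}g_q(te),\qquad\Omega(q)=\sup\{\langle\nabla\pi(q),x-x'\rangle:x,x'\in S(q,h)\}.$$
We claim that $\Omega\to0$ in measure on $A$ as $\lambda\to\infty$, uniformly in $t$.

Take the sets $T_i$ of Lemma 3.4. Their diameters are $O(\lambda^{-1/2})$, so they lie in a fixed bounded set and $\sum_i\operatorname{vol}T_i\lesssim1$. Fix $\kappa$ and $\varepsilon'$. On $T_i$ we apply Lemma 3.5 with height $12nh$, tolerance $\varepsilon'$, $b=te$, and $p=t^{-2}g_{q_i}(\cdot-q_i)$. The function $\pi$ of that lemma is the present one.

The function $\partial_b^2p=\langle He,e\rangle$ is bounded and does not depend on $t,\lambda,i$. Approximating it locally in $L^1$ by continuous functions and using Lemma 3.4(ii), (iii), we get
$$\sum_i\inf_\sigma\int_{T_i[\kappa]}|\langle He,e\rangle-\sigma|\longrightarrow0.$$
So the sets $T_i$ which violate (3.5) have total volume $o(1)$. Each $q\in A$ satisfies $q,q+te\in S(q,h)\subset T_i$ for some $i$. Since $\operatorname{vol}(T_i\setminus T_i[3\kappa])\le3n\kappa\operatorname{vol}T_i$, estimate (3.6) yields
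$$\operatorname{vol}\{q\in A:\Omega(q)>\varepsilon'\}\le(6n\kappa+\varepsilon')\sum_i\operatorname{vol}T_i+o(1).$$
This proves the claim.

We have $\nabla g(q+te)-\nabla g(q)=tHe+t^2\nabla\pi(q)$. For $q+\eta\in S(q,h)$, the gradient inequality at $q+te$ therefore gives
$$t^{-2}\big(t\langle He,\eta\rangle-g_q(\eta)\big)\le\langle He,e\rangle-\pi(q)-\langle\nabla\pi(q),\eta-te\rangle\le\langle He,e\rangle-\pi(q)+\Omega(q).$$
The right side tends in measure to $\frac12\langle He,e\rangle$.

Choose a finite set such that each $e$ with $|e|\le2R$ is a convex combination of its points within distance $\sqrt\varepsilon$ of $e$. Apply the preceding estimate to these points with error $\varepsilon/2$, and take convex combinations. For a large fixed $\lambda$, and outside a set of volume at most $\varepsilon$, we obtain the inequality in (3.8) for all $|e|\le2R$ and $q+\eta\in S(q,h)$.

Let $\delta=\lambda^{-1/2}$, $|e|\le R$, and $|\eta|\le\delta$. If $g_q(\eta)\le(h-1)t^2$, then $q+\eta\in S(q,h)$ and we are done. Otherwise choose $s\in(0,1)$ with $g_q(s\eta)=(h-1)t^2$. The inequality for $2e$ and $s\eta$ gives
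$$t\langle He,s\eta\rangle\le\tfrac12g_q(s\eta)+t^2(R^2+\tfrac12)\le g_q(s\eta)\le s\,g_q(\eta).$$
So the left side of (3.8) is nonpositive. $\square$

Let $\Sigma\subset X$ be any set, not necessarily measurable, and let $\gamma>0$. Call a unit vector $u=H(q)e$ *recurrent* at $q\in\Sigma$ if, for every $\varepsilon>0$, there are $q'\in\Sigma$ and $t\in(0,\varepsilon]$ with
$$|\nabla g(q')-\nabla g(q)-tu|\le t^{1+\gamma},\qquad g_{q'}(q-q')\le t^2\big(\tfrac12\langle u,e\rangle+\varepsilon\big).\tag{3.9}$$
The number $\langle u,e\rangle$ does not depend on the choice of $e$.

**Proposition 3.7.**

(i) *If $\gamma<1/(3n-3)$, then at almost every $q\in\Sigma$ all unit vectors in the range of $H(q)$ are recurrent.*

(ii) *If $\gamma<1/(2n-2)$, then a fixed unit vector is recurrent at almost every $q\in\Sigma$ for which it lies in the range of $H(q)$.*

*Proof.* Let $\nu=3n-3$ in case (i) and $\nu=2n-2$ in case (ii). Suppose that the assertion fails. By countable subadditivity, there are a bounded set $A\subset\Sigma$ with $\operatorname{vol}A>0$ and numbers $R\ge1$, $\varepsilon\in(0,1)$ with the following property. Each $q\in A$ has a unit vector $u(q)=H(q)e(q)$, with $|e(q)|\le R$, for which (3.9) has no solution in $\Sigma\times(0,\varepsilon]$. In case (ii), $u(q)$ is constant.

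Choose $\sigma>0$ with $\nu\gamma<1-2\sigma$ and an integer $L$ with $L^\sigma\ge2$. Let $\delta$ be given by Proposition 3.6 with tolerance
$$\min\{\varepsilon/(2L^2),\ \tfrac\sigma2\operatorname{vol}A\}.$$
Put $t_k=L^{-k}\min\{\delta,\varepsilon\}$. Call $k$ *good* for $q$ if $q$ is outside the exceptional set belonging to $t_k$. For such $k$, applying (3.8) to $(t/t_k)e(q)$ gives
$$t\langle u(q),\eta\rangle-g_q(\eta)\le t^2\big(\tfrac12\langle u(q),e(q)\rangle+\tfrac\varepsilon2\big)\qquad(t_{k+1}\le t\le t_k,\ |\eta|\le\delta).\tag{3.10}$$

Let $J$ be large, and put $\theta=t_J^\gamma/(1+\sqrt{R+2})$. Constants below do not depend on $J$. By Chebyshev's inequality, the points of $A$ with at least $(1-\sigma)J$ good indices in $\{0,\dots,J-1\}$ have outer measure at least $\frac12\operatorname{vol}A$. Divide these points according to their set of good indices, their position, and their direction. We obtain a set $A'\subset A$ of diameter at most $\delta$, a common set $\mathcal I$ of at least $(1-\sigma)J$ good indices, and a unit vector $\bar u$ such that
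$$|u(q)-\bar u|\le\tfrac14\sqrt\varepsilon\,\theta\quad(q\in A'),\qquad\operatorname{vol}A'\gtrsim2^{-J}\theta^{\nu-(2n-2)}.$$
Indeed, $O(\theta^{1-n})$ classes of directions are needed in case (i), and only one in case (ii).

The map $\Psi(q)=\nabla g(q)+\theta^2q$ is injective and Lipschitz. On $A'$ we have $\|H\|\ge1/R$, so the Jacobian of $\Psi$ is at least $\theta^{2n-2}/R$ there. By the area formula, the compact set $N=\operatorname{cl}\Psi(A')$ satisfies
$$\operatorname{vol}N\gtrsim2^{-J}\theta^\nu\gtrsim L^{-(\sigma+\nu\gamma)J}.\tag{3.11}$$

We claim that no two points of $N$ differ by $t\bar u$ with $t\in[t_{k+1},t_k]$ and $k\in\mathcal I$. Otherwise there are $q,q'\in A'$ such that, with $\eta=q'-q$, $u=u(q)$, and $e=e(q)$,
$$\nabla g(q')-\nabla g(q)=tu+\zeta-\theta^2\eta,\qquad|\zeta|\le\tfrac12\sqrt\varepsilon\,\theta t.$$
By (3.10) and the inequality $\langle\zeta,\eta\rangle\le\frac18\varepsilon t^2+\frac12\theta^2|\eta|^2$,
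$$0\le g_{q'}(-\eta)=\langle\nabla g(q')-\nabla g(q),\eta\rangle-g_q(\eta)\le t^2\big(\tfrac12\langle u,e\rangle+\varepsilon\big)-\tfrac12\theta^2|\eta|^2.$$
This gives the second inequality in (3.9), and also $\theta|\eta|\le t\sqrt{R+2}$. Hence
$$|\zeta-\theta^2\eta|\le(1+\sqrt{R+2})\,\theta t\le t^{1+\gamma},$$
which is the first inequality in (3.9). This contradicts the choice of $A$ and proves the claim.

Intersect $N$ with any line parallel to $\bar u$. The intersection is covered by $O(1)$ intervals of length $t_0$. Passing from length $t_k$ to $t_{k+1}$ multiplies the number of intervals needed by at most $L$. By the claim, it does not increase that number when $k\in\mathcal I$. So the intersection has length $O(L^{-(1-\sigma)J})$, and Fubini's theorem gives $\operatorname{vol}N\lesssim L^{-(1-\sigma)J}$. For large $J$ this contradicts (3.11). $\square$

**Theorem 3.8.** *Let $f:X\to[-\infty,+\infty]$ be an arbitrary function.*

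(i) *At $\mathcal H^n$-almost every proximal pair $(x,a)$, the equality*
$$d^2_\gamma f(x,a)(u)=d_0^2f(x,a)(u)\tag{3.12}$$
*holds for all $u\in X$ and all $0<\gamma<1/(3n-3)$.*

(ii) *For each fixed $u$, equality (3.12) holds at $\mathcal H^n$-almost every proximal pair for all $0<\gamma<1/(2n-2)$.*

(iii) *For almost every $a\in X$, all proximal pairs $(x,a)$ satisfy the conclusion of (i), and the quantity (3.3) is nonzero at each of them.*

*Proof.* Take an integer $r\ge1$ and a closed ball $V$, with rational center and radius, on which $f$ is bounded below and not identically $+\infty$. Let $f_1=f+\frac r2|\cdot|^2$ on $V$ and $f_1=+\infty$ elsewhere. With $*$ denoting the Fenchel conjugate, put
$$f_2=\big(f_1-\tfrac12|\cdot|^2\big)^{**}+\tfrac12|\cdot|^2,\qquad g=f_2^*,\qquad\Sigma=\{q:f_1(\nabla g(q))=f_2(\nabla g(q))\}.$$
Here $f_2\le f_1$, and $f_2$ is $1$-strongly convex, so $g$ has a $1$-Lipschitz gradient.

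Let $(x,a)$ be a proximal pair. For suitable $V,r$ with $x\in\operatorname{int}V$, the vector $a+(r-1)x$ is a global subgradient of $f_1-\frac12|\cdot|^2$ at $x$. Thus $q=a+rx$ belongs to $\Sigma$, and
$$(x,a)=(\nabla g(q),\,q-r\nabla g(q)).\tag{3.13}$$
The maps (3.13) are Lipschitz and countable in number. We may therefore discard null sets of $q$.

For $x'\in V$ and $\eta\in X$, Fenchel's inequality gives
$$\Delta(x')+\tfrac r2|x'-x|^2\ge\langle x'-x,\eta\rangle-g_q(\eta).\tag{3.14}$$
If $q'=q+\eta\in\Sigma$ and $x'=\nabla g(q')$, both sides equal $g_{q'}(q-q')$. Taking $\eta=te$ in (3.14), at a point where $H$ exists, we get
$$d_0^2f(x,a)(u)+\tfrac r2|u|^2\ge\sup_e\big(\langle u,e\rangle-\tfrac12\langle He,e\rangle\big).\tag{3.15}$$
The supremum is $+\infty$ outside the range of $H$, and it is $\frac12\langle u,e\rangle$ for $u=He$. So (3.12) holds outside that range and at $u=0$.

If $u=He$ is a recurrent unit vector, then (3.9) and the equality case of (3.14) give
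$$d^2_\gamma f(x,a)(u)+\tfrac r2\le\tfrac12\langle u,e\rangle.$$
Now (i) and (ii) follow from Proposition 3.7, applied to countably many $\gamma$, and from homogeneity.

An $\mathcal H^n$-null set of pairs projects to a null set of $a$. At the remaining points (3.15) is an equality, so (3.3) equals $\frac12(\|H\|^{-1}-r)$, which is $+\infty$ if $H=0$. If it vanishes, then $I-rH$ is singular. Thus $a$ is a critical value of the Lipschitz map $q\mapsto q-r\nabla g(q)$. These values form a null set by the area formula, which proves (iii). $\square$

For smooth functions, one can pass from (3.2) to straight lines.

**Proposition 3.9.** *Let $f$ be of class $C^{1,\alpha}$ near $x$, where $0<\alpha\le1$, and let $(x,a)$ be a proximal pair. If $(1+\alpha)(1+\gamma)>2$, then $d^2_\gamma f(x,a)=d^2_\infty f(x,a)$.*

*Proof.* For some $r$, the $C^{1,\alpha}$ function $p=\Delta+r|\cdot-x|^2$ is nonnegative near $x$. Take a sequence in (3.2) with $p(x_k)=O(t_k^2)$, and put $\tau_k=t_k^{2/(1+\alpha)}$. A step of length $\tau_k$ against the gradient shows that
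$$\tau_k|\nabla p(x_k)|\le p(x_k)+O(\tau_k^{1+\alpha})=O(t_k^2).$$
Since $|x+t_ku-x_k|=o(\tau_k)$, we obtain $p(x+t_ku)=p(x_k)+o(t_k^2)$. Hence $d^2_\infty f\le d^2_\gamma f$. The reverse inequality is trivial. $\square$

**Corollary 3.10.** *If $f$ is locally of class $C^{1,\alpha}$ with $(3n-4)/(3n-2)<\alpha\le1$, then $d^2_\infty f=d^2_1f=d^2_0f$ at $\mathcal H^n$-almost every proximal pair.*

The next example shows that the bound in Theorem 3.8(ii) cannot be increased. As in Whitney's classical example [24], a function is prescribed on a Cantor set and then extended.

*Example 3.11.* Let $\gamma>1/(2n-2)$ and $0<\alpha<(2n-3)/(2n-1)$. We construct a locally $C^{1,\alpha}$ function $f$ and a compact set $S$ with $\operatorname{vol}\nabla f(S)>0$. For each $x\in S$ and $a=\nabla f(x)$, the pair $(x,a)$ will be proximal and will satisfy
$$d^2_\gamma f(x,a)(u)=+\infty\qquad(u\ne0),\tag{3.16}$$
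although $x$ is not a local minimizer of $f-\langle a,\cdot\rangle$.

*Parameters.* Put $m=n-1$. For an even integer $b$, let
$$P=b^2,\qquad N=P^m,\qquad Q=b^{2m-1},\qquad\Lambda=8PQ.$$
Then $\Lambda Q=8N^2$. Define $\gamma_1,\alpha_1$ by $\Lambda=N^{1+\gamma_1}$ and $Q=\Lambda^{\alpha_1}$. As $b\to\infty$, we have $\gamma_1\to1/(2m)$ and $\alpha_1\to(2m-1)/(2m+1)$. Fix $b$ such that
$$\gamma_1<\gamma,\qquad\alpha<\alpha_1,\qquad(1+\alpha)(1+\gamma_1)<2.\tag{3.17}$$

For an integer $M\ge2$, construct a Cantor set $\Gamma_M\subset[0,1]$ as follows. At step $k\ge1$, divide each interval of generation $k-1$ into $M$ equal closed children and $M-1$ equal open gaps between them. The gaps together take the proportion $(k+1)^{-2}$ of the interval. Then $\Gamma_M$ has measure $1/2$. The children and the gaps of step $k$ have lengths $\asymp M^{-k}$ and $\asymp k^{-2}M^{-k}$, respectively.

*The set $S$.* Label the children in the construction of $\Gamma_N$ by $\{0,\dots,P-1\}^m$. Let $(\sigma_{k1}(s),\dots,\sigma_{km}(s))$ be the label of $s\in\Gamma_N$ at step $k$. Label the children for $\Gamma_Q$, from left to right, by $-Q/2,\dots,-1,1,\dots,Q/2$.

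Define $c_{ki}(s,\cdot)$ on $[0,1]$ as follows. On a child of step $k$ for $\Gamma_Q$ with label $\pm j$, it equals $\pm(Pj+\sigma_{ki}(s))$. On a gap of step $k$, it is the mean of the two neighboring values. Elsewhere it is zero. By symmetry, its integral over each interval of generation $k-1$ vanishes. Put
$$z_i(s,\tau)=\sum_{k\ge1}\Lambda^{-k}c_{ki}(s,\tau),\qquad W(s,v)=\sum_{i=1}^m\int_0^{v_i}z_i(s,\tau)\,d\tau.$$
Since $|c_{ki}|\le PQ$, the terms after the $k$th have total size at most $\Lambda^{-k}/7$. Within an interval of generation $k-1$, consecutive values of $c_{ki}$ increase by at least $2$. So $z_i(s,\cdot)$ is nondecreasing. Let $S$ consist of the points $x=(s,z)$ with $z_i=z_i(s,v_i)$, where $(s,v)\in\Gamma_N\times\Gamma_Q^m$.

Take distinct parameters $(s,v)$ and $(s',v')$. Let $k_0$ be the first step separating $s$ from $s'$, and let $k_i$ be the first step separating $v_i$ from $v_i'$, with value $\infty$ in case of equality. Put $k=\min_{0\le i\le m}k_i$. At step $k$, one of the integers $c_{ki}$ differs for the two points. Therefore
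$$|z'-z|\asymp\Lambda^{-k},\qquad|s'-s|\lesssim N^{-k},\qquad|v'-v|\lesssim Q^{-k}.\tag{3.18}$$
In particular, $S$ is compact, and $x$ determines $v$.

*The function $f$.* On $S$ put $\varphi(x)=\langle v,z\rangle-W(s,v)$. Then
$$\varphi(x')-\varphi(x)-\langle v,z'-z\rangle=W(s,v)-W(s',v)+\beta,\tag{3.19}$$
where
$$\beta=\sum_{i=1}^m\int_{v_i'}^{v_i}\big(z_i(s',\tau)-z_i(s',v_i')\big)\,d\tau.$$
The vanishing integrals and the bound $|s'-s|\gtrsim k_0^{-2}N^{-k_0}$ give
$$|W(s,v)-W(s',v)|\lesssim(\Lambda Q)^{-k_0}\lesssim k_0^4\,8^{-k_0}|s'-s|^2.\tag{3.20}$$
A gap of step $k_i$ lies between $v_i$ and $v_i'$. By monotonicity,
$$\sum_{i=1}^mk_i^{-2}(\Lambda Q)^{-k_i}\lesssim\beta\lesssim(\Lambda Q)^{-k}.\tag{3.21}$$
Thus (3.19) is $O(|x'-x|^{1+\alpha_1})$, and $|v'-v|\lesssim|x'-x|^{\alpha_1}$. These are the hypotheses of Whitney's extension theorem [23, Chapter VI]. It extends $\varphi$ to a $C^{1,\alpha_1}$ function on $X$ with gradient $(0,v)$ on $S$.

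Let $\varrho$ be the regularized distance to $S$ from the same chapter. Thus $\varrho\asymp\operatorname{dist}(\cdot,S)$, and $|\nabla^l\varrho|\lesssim\varrho^{1-l}$ outside $S$. For a large constant $\mu$, define the locally $C^{1,\alpha}$ function
$$f(s,z)=-\tfrac12s^2+\varphi(s,z)+\mu\varrho(s,z)^{1+\alpha}.$$
On $S$ we have $\nabla f=(-s,v)$, so $\operatorname{vol}\nabla f(S)=2^{-n}$.

*Verification.* Fix $x\in S$ and $a=\nabla f(x)$. Take $v'=v$ and let $s'\to s$ in $\Gamma_N$. Then $|z'-z|=o(|s'-s|)$, and (3.19), (3.20) give
$$\Delta(x')=\big(-\tfrac12+o(1)\big)|s'-s|^2.$$
So $x$ is not a local minimizer. Moreover, except for countably many $s$, we have $d_0^2f(x,a)(e_1)\le-\frac12$, where $e_1=(1,0,\dots,0)$.

For $x''$ near $x$, let $x'$ be a nearest point of $S$, and put $d=|x''-x'|$. Since $\alpha<\alpha_1$, estimate (3.21) gives $\beta\gtrsim|v'-v|^{1+1/\alpha}$. By Young's inequality, $|v'-v|\,d\le\beta/2+O(d^{1+\alpha})$. Expand $\varphi$ at $x'$ and use (3.19), (3.20). If $\mu$ is large enough, we obtain
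$$\Delta(x'')\ge\tfrac12\beta+d^{1+\alpha}-O(|x''-x|^2).\tag{3.22}$$
Hence $(x,a)$ is proximal.

Suppose that (3.16) fails for some $u\ne0$. By (3.22), there is a sequence $x''=x+tu+O(t^{1+\gamma})$ along which $\beta+d^{1+\alpha}=O(t^2)$. By (3.17), $x'=x+tu+o(t^{1+\gamma_1})$.

If $u\in\mathbb Re_1$, this contradicts the estimate $|z'-z|\gtrsim|s'-s|^{1+\gamma_1}$, which follows from (3.18). Otherwise $\Lambda^{-k}\asymp t$. Then $k\ne k_0$, because $|s'-s|\lesssim t=o(k^{-2}N^{-k})$. So (3.21) gives $\beta/t^2\gtrsim k^{-2}(\Lambda/Q)^k\to\infty$, again a contradiction. This proves (3.16).

## 4. Second-Order Optimality Conditions of (OP)

In this section, we apply Theorem 3.8 to Benson proper efficiency. Following Pascoletti and Serafini [25], we sort the outcomes by the lines parallel to $c_0$. For $r\in\mathbb R$, consider the condition
$$\big(F_a(x)-y_0+r|x-x_0|^2c_0\big)\cap(-\operatorname{int}C_j)=\emptyset\quad\text{for all }x\in E\text{ near }x_0.\tag{4.1}$$
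For large $r$, this is a first-order stationarity condition of proximal type. For $r<0$, it expresses quadratic growth.

**Theorem 4.1.** *Let $F:E\to2^Y$ be arbitrary, $y_*\in Y$, and $0<\gamma<1/(3n-3)$. For almost every $a\in X$, the following statements are equivalent for every $(x_0,y_0)\in\operatorname{gph}F_a$ with $y_0\in y_*+\mathbb Rc_0$:*

(i) *$(x_0,y_0)$ is a local Benson proper efficient element of (OP);*

(ii) *there are $j$ and $r\in\mathbb R$ such that (4.1) holds and*
$$D^{(2)}_\gamma(F_a+C_j)(x_0,y_0)(u)\cap(-C\setminus\{0\})=\emptyset\quad\text{for all }u\in X;\tag{4.2}$$

(iii) *(4.1) holds for some $j$ and some $r<0$.*

*Proof.* Lemma 2.2 shows that (iii) implies (i). It also shows that (i) implies (4.1) with $r=0$. In that case $\xi_j(y_k)\ge0$ along every sequence defining the epiderivative in (4.2). Passing to the limit gives (4.2), so (i) implies (ii).

For each $j$ define
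$$f_j(x)=\inf\{\xi_j(y-y_*):y\in F(x)\},\tag{4.3}$$
with $f_j=+\infty$ outside $E$. Let $a$ avoid the null sets of Theorem 3.8(iii) for all $f_j$. Assume (ii), and write $y_0=y_*+s_0c_0$. Then
$$\inf\xi_j(F_a(x)-y_0)=f_j(x)-\langle a,x\rangle-s_0.$$
By (4.1), this function is at least $-r|x-x_0|^2$ near $x_0$. It vanishes at $x_0$, since $y_0\in F_a(x_0)$. So $(x_0,a)$ is a proximal pair of $f_j$.

Suppose that $d^2_\gamma f_j(x_0,a)(u)<-s<0$. Along a sequence as in (3.2), we then have $y_0-st_k^2c_0\in F_a(x_k)+C_j$. Thus $-sc_0$ belongs to the epiderivative, contrary to (4.2).

Hence $d^2_\gamma f_j(x_0,a)\ge0$. By Theorem 3.8(iii), the quantity (3.3) is nonnegative and nonzero, and so it is positive. This gives (iii). $\square$

**Corollary 4.2.** *If, in addition, $\dim Y<\infty$, then for almost every $a\in X$ the equivalence in Theorem 4.1 holds on almost every line parallel to $c_0$.*

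*Proof.* Replacing $f_j$ by its lower semicontinuous hull preserves each of its proximal pairs, together with the values of $d_0^2$ and $d_\gamma^2$ there. The hull is unchanged if $\operatorname{gph}F$ is replaced by a countable dense subset.

The hull, its proximal condition, its derivatives, and (3.3) can therefore be expressed by countably many operations over this subset and over rational $t$. They are thus Borel in $(y_*,a,x_0,u)$. So the set of $(y_*,a)$ for which the conclusion of Theorem 3.8(iii) fails for one of the hulls is analytic, and hence measurable. Its sections for fixed $y_*$ are null, and Fubini's theorem applies. $\square$

*Remark 4.3.* Theorem 4.1 and Corollary 4.2 are false for every $\gamma>1/(2n-2)$, and in particular for the classical derivative $\gamma=1$. Take $Y=\mathbb R$, $C=\mathbb R_+$, $c_0=1$, and $F(x)=\{f(x)\}$ with $f$ from Example 3.11. For a set of $a$ of positive measure, there is a point at which (ii) holds and (i) fails.

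*Remark 4.4.* The conditions of [6] use adjacent derivatives, in which the approximating points must exist for every sequence $t_k\downarrow0$. With this change in Definition 3.1, Theorem 4.1 fails for every $\gamma>0$.

Indeed, let $\varrho$ be the regularized distance to $\Gamma_2$, let $0<\alpha<1$, and put $f(s,z)=-\frac12s^2+\varrho(s)^{1+\alpha}+|z|^2$. For all but countably many $s\in\Gamma_2$, each side of $s$ contains, for infinitely many $k$, a gap of length $\asymp k^{-2}2^{-k}$ within distance $O(2^{-k})$. Choose the parameters $t$ so as to reach the midpoints of these gaps. For $a=(-s,2z)$, this shows that the adjacent epiderivative at $(s,z)$ is empty when $u_1\ne0$. When $u_1=0$, it has no negative element. So the adjacent form of (ii) holds, although $(s,z)$ is not a local minimizer.

## 5. Second-Order Kuhn-Tucker Type Optimality Conditions of (SOP)

Since $E$ is arbitrary in Section 4, the results there apply to (SOP) with $K$ in place of $E$, without a constraint qualification. In this section, we show that for $C^{1,\alpha}$ data it is enough to examine the Lagrangian along straight lines.

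Let $E$ be open, and let $F,G$ be single-valued with locally $\alpha$-Hölder Fréchet derivatives. For $\phi\in C^{+i}$ and $\psi\in D^+$, put $L=\phi\circ F_a+\psi\circ G$. The critical cone at $x_0\in K$ is
$$\mathcal C(x_0)=\{u\in X:F_a'(x_0)u=0,\ G'(x_0)u\in\operatorname{cl\,cone}(-D-G(x_0))\}.$$

**Theorem 5.1.** *Let $(3n-4)/(3n-2)<\alpha\le1$ and $y_*\in Y$. For almost every $a\in X$ the following holds. Let $x_0\in K$ and $y_0=F_a(x_0)\in y_*+\mathbb Rc_0$. Suppose that there are $\phi\in C^{+i}$ and $\psi\in D^+$ such that*

(i) *$\psi(G(x_0))=0$, and $L(x)\ge L(x_0)-r|x-x_0|^2$ for some $r$ and all $x$ near $x_0$;*

(ii) *for every $u\in\mathcal C(x_0)$,*
$$\liminf_{t\downarrow0}\frac{L(x_0+tu)-L(x_0)}{t^2}\ge0.\tag{5.1}$$

*Then $(x_0,y_0)$ is a local Benson proper efficient element of (SOP), and (4.1) holds on $K$ for some $j$ and some $r<0$.*

*Proof.* Choose $0<\gamma<1/(3n-3)$ with $(1+\alpha)(1+\gamma)>2$. Take $a$ as in Theorem 4.1 for the restriction of $F$ to $K$. Scale $(\phi,\psi)$ so that $\phi(c_0)=1$.

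Since $\min_B\phi>0$, there is $j$ such that $\phi>0$ on $C_j\setminus\{0\}$. Then $\xi_j\ge\phi$, and so
$$\xi_j(F_a(x)-y_0)\ge\phi(F_a(x)-y_0)\ge L(x)-L(x_0)\qquad(x\in K).\tag{5.2}$$
Thus (i) gives (4.1) on $K$.

Suppose that (4.2) fails. Then there are points $x_k=x_0+t_ku+O(t_k^{1+\gamma})$ in $K$ with
$$\limsup_k t_k^{-2}\xi_j(F_a(x_k)-y_0)<0.\tag{5.3}$$
To first order, (5.3) gives $F_a'(x_0)u\in-C_j$, while (i) and (5.2) give $\phi(F_a'(x_0)u)\ge0$. Hence $F_a'(x_0)u=0$. Since the points $x_k$ are feasible, $u\in\mathcal C(x_0)$.

By (5.2) and (5.3), $d^2_\gamma L(x_0,0)(u)<0$. Proposition 3.9 now gives $d^2_\infty L(x_0,0)(u)<0$, contrary to (5.1). So (4.2) holds, and Theorem 4.1 completes the proof. $\square$

*Remark 5.2.* For scalar unconstrained problems, conditions (i) and (ii) are also necessary. Exceptional perturbations cannot be avoided even for polynomials, as Peano's function $(x_2-x_1^2)(x_2-2x_1^2)$ shows at the origin.

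*Remark 5.3.* By Example 3.11, Theorem 5.1 is false for every $0<\alpha<(2n-3)/(2n-1)$, even if the limit in (5.1) is $+\infty$ for all $u\ne0$. In two variables, the theorem therefore holds for $\alpha>1/2$ and fails for $\alpha<1/3$. The range $(2n-3)/(2n-1)\le\alpha\le(3n-4)/(3n-2)$ is left open.

## References

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] J. Jahn and R. Rauh, "Contingent epiderivatives and set-valued optimization," *Mathematical Methods of Operations Research*, vol. 46, pp. 193–211, 1997.

[3] J. Jahn, A. A. Khan, and P. Zeilinger, "Second-order optimality conditions in set optimization," *Journal of Optimization Theory and Applications*, vol. 125, pp. 331–347, 2005.

[4] S. J. Li, K. L. Teo, and X. Q. Yang, "Higher-order optimality conditions for set-valued optimization," *Journal of Optimization Theory and Applications*, vol. 137, pp. 533–553, 2008.

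[5] Q. L. Wang and S. J. Li, "Generalized higher-order optimality conditions for set-valued optimization under Henig efficiency," *Numerical Functional Analysis and Optimization*, vol. 30, pp. 849–869, 2009.

[6] Q. Wang and G. Yu, "Second-order optimality conditions for set-valued optimization problems under Benson proper efficiency," *Abstract and Applied Analysis*, 2011.

[7] M. Studniarski, "Necessary and sufficient conditions for isolated local minima of nonsmooth functions," *SIAM Journal on Control and Optimization*, vol. 24, pp. 1044–1049, 1986.

[8] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[9] A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi, "Parabolic regularity in geometric variational analysis," *Transactions of the American Mathematical Society*, vol. 374, pp. 1711–1763, 2021.

[10] I. Ginchev, A. Guerraggio, and M. Rocca, "From scalar to vector optimization," *Applications of Mathematics*, vol. 51, pp. 5–36, 2006.

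[11] D. Bednař&#237;k and K. Pastor, "On second-order conditions in unconstrained optimization," *Mathematical Programming*, vol. 113, pp. 283–298, 2008.

[12] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Mathematics of Operations Research*, vol. 4, pp. 425–430, 1979.

[13] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM Journal on Optimization*, vol. 26, pp. 513–534, 2016.

[14] R. T. Rockafellar, "Maximal monotone relations and the second derivatives of nonsmooth functions," *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, vol. 2, pp. 167–184, 1985.

[15] D. Hug, G. Last, and W. Weil, "A local Steiner-type formula for general closed sets and applications," *Mathematische Zeitschrift*, vol. 246, pp. 237–272, 2004.

[16] U. Menne and M. Santilli, "A geometric second-order-rectifiable stratification for closed subsets of Euclidean space," *Annali della Scuola Normale Superiore di Pisa*, vol. 19, pp. 1185–1198, 2019.

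[17] G. Ewald, D. G. Larman, and C. A. Rogers, "The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space," *Mathematika*, vol. 17, pp. 1–20, 1970.

[18] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, pp. 274–291, 1988.

[19] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[20] H. P. Benson, "An improved definition of proper efficiency for vector maximization with respect to cones," *Journal of Mathematical Analysis and Applications*, vol. 71, pp. 232–241, 1979.

[21] J. M. Borwein and D. Zhuang, "Super efficiency in vector optimization," *Transactions of the American Mathematical Society*, vol. 338, pp. 105–122, 1993.

[22] C. Gerth and P. Weidner, "Nonconvex separation theorems and some applications in vector optimization," *Journal of Optimization Theory and Applications*, vol. 67, pp. 297–320, 1990.

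[23] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

[24] H. Whitney, "A function not constant on a connected set of critical points," *Duke Mathematical Journal*, vol. 1, pp. 514–517, 1935.

[25] A. Pascoletti and P. Serafini, "Scalarizing vector optimization problems," *Journal of Optimization Theory and Applications*, vol. 42, pp. 499–524, 1984.
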